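# Optimal Explicit Scheme with Few Restarts for the Fixed Point Problem for a Nonexpansive Semigroup in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a nonexpansive semigroup on a closed convex subset of a Hilbert space, with a common fixed point within distance $R$ of the initial point. We prove that the best dimension-free guarantee for $\|T(h)x-x\|$ obtainable from $N$ orbit segments of total length $L\ge h$ is $R(h/L)^{1-2^{-N}}$, up to absolute constants. An explicit scheme of restarted ergodic means attains this bound, and no randomized adaptive method improves its order. Thus $\log_2\log_2(L/h)+O(1)$ segments are necessary and sufficient for the optimal order $Rh/L$. The same holds for the iterates of one nonexpansive mapping. In contrast, for smooth convex minimization by $L$ projected gradient steps in $N\le L$ runs, the optimal objective error has order $R^2/(NL)$.

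## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection. A *nonexpansive semigroup* on $C$ is a family $S=(T(s))_{s\ge0}$ of nonexpansive self-mappings of $C$ with continuous orbits, $T(0)=I$, and $T(s+t)=T(s)T(t)$. We write $\operatorname{Fix}(S)$ for its set of common fixed points and measure approximate solutions by the residual

$$\operatorname{res}_h(x)=\sup_{0\le s\le h}\|T(s)x-x\|. \tag{1}$$

We also treat the *discrete case* $T(s)=T^s$ of a single nonexpansive mapping. There all times are integers, $h=1$, and $\int_a^b$ means summation from $a$ to $b-1$.

In 1975, Baillon [1] proved the nonlinear mean ergodic theorem. In 1997, Shimizu and Takahashi [2] showed that, for bounded $C$, the means $\frac1L\int_0^LT(s)x\,ds$ are approximate fixed points of each $T(h)$, uniformly in $x$. The usual variance argument gives a residual of order $(h/L)^{1/2}$.

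In 2008, Plubtieng and Punpaeng [3] used these means in viscosity methods. In 2014, Kazmi and Rizvi [4] combined them with a split equilibrium step $u_n=U_nx_n$ in an implicit method. Zhou and Zhao [5] then studied the explicit scheme

$$x_{n+1}=P_C\Big[\alpha_n\gamma f(x_n)+(I-\mu\alpha_nB)\frac1{s_n}\int_0^{s_n}T(s)u_n\,ds\Big], \tag{2}$$

where $f$ is a contraction, $B$ is Lipschitzian and strongly monotone, and $s_n\to\infty$.

Each step of (2) follows one orbit and then restarts the dynamics from a new point. Such a scheme has two costs: the number $N$ of orbit segments and their total length $L$. We determine how small a residual can be guaranteed for given $N$ and $L$.

The answer is known in the discrete case when a restart is allowed after every evaluation. Halpern's iteration then has residual $O(R/L)$, by Sabach and Shtern [6] and Lieder [7], and Park and Ryu [8] proved its exact optimality among deterministic methods; see also [9]. Occasional extrapolation or averaging has been analyzed near a linear regime [10] and under sharpness assumptions [11]. Luner and Grimmer [12] studied a single averaging or extrapolation of gradient descent. We know of no earlier determination of the dependence on $N$ for general nonexpansive mappings.

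Motivated by these works, we introduce the scheme

$$x_{n+1}=\frac1{s_n}\int_{t_n^*}^{t_n^*+s_n}T(s)x_n\,ds. \tag{3}$$

It has no anchor. Its windows $s_n$ decrease, and $t_n^*$ is a time at which the variance of the sliding window has almost stopped decreasing. Assuming that a fixed point lies within distance $R$ of $x_1$ and that $L\ge h$, we prove the following.

1. With $N$ steps and total time $L$, (3) has residual $O(R(h/L)^{1-2^{-N}})$ (Theorem 7). The successive exponents are $1/2,\,3/4,\,7/8,\dots$.
2. When the dimension is unrestricted, this order is optimal for every $N$, even among randomized methods that see the whole of each segment (Theorem 8). Halpern's rate therefore needs about $\log_2\log_2(L/h)$ restarts, and no more (Corollary 9).
3. Nesterov's rate [13] for smooth convex minimization behaves differently. It requires restarts at a positive fraction of all projected gradient steps (Theorem 11).

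For affine semigroups one mean already has residual at most $2Rh/L$, so the hierarchy of exponents is a nonlinear effect. We have not optimized the constants.

Our upper bound uses the variance identity behind [1, 2] and Bruck's principle [14] that a nonexpansive mapping is almost affine where it is almost isometric. Hiding a chain of directions is a standard device for lower bounds [15, 16]. A similar doubly logarithmic law is known for batched bandits [17]. The main new ingredients are the cascade (3) and the nested rotations in the proof of Theorem 8.

## 2. Preliminaries

We first fix the model of computation and then give the lemmas used later.

**Definition 1.** An *$(N,L)$-method* knows $C$, the initial point, and all numerical parameters, but not $S$. For $n=1,\dots,N$, it chooses $u_n\in C$ and $t_n\ge0$ and observes the function $s\mapsto T(s)u_n$ on $[0,t_n]$. It must satisfy $\sum t_n\le L$. Finally, it returns $\hat x\in C$. Each choice may depend measurably on earlier observations and on a random seed.

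The first $N$ steps of (2) form such a method with $L=s_1+\dots+s_N$. In the discrete case, every algorithm that makes $L$ evaluations of $T$ is an $(L,L)$-method.

Given $x\in C$ and a window $s>0$, put $u(r)=T(r)x$ and

$$\bar u(t)=\frac1s\int_t^{t+s}u(r)\,dr,\qquad V(t)=\frac1s\int_t^{t+s}\|u(r)-\bar u(t)\|^2dr. \tag{4}$$

**Lemma 2** (cf. [1, 2]). *For all $t,\tau\ge0$,*

$$\|T(\tau)\bar u(t)-\bar u(t+\tau)\|^2\le V(t)-V(t+\tau). \tag{5}$$

*In particular, $V$ is nonincreasing. Moreover, $V(0)\le\operatorname{res}_s(x)^2$.*

*Proof.* Every $y\in H$ satisfies $\frac1s\int_t^{t+s}\|y-u(r)\|^2dr=\|y-\bar u(t)\|^2+V(t)$. Apply this at time $t+\tau$ with $y=T(\tau)\bar u(t)$, and use $\|y-u(r+\tau)\|\le\|\bar u(t)-u(r)\|$. This gives (5). For the last assertion, take $t=0$ and $y=x$. □

**Lemma 3.** *Let $s'>0$ and let $K$ be a positive integer. If $t^*$ minimizes $V(t)-V(t+s')$ over $t\in\{0,s',\dots,(K-1)s'\}$, then*

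$$\operatorname{res}_{s'}(\bar u(t^*))\le\Big(\frac{s'}s+\frac1{\sqrt K}\Big)\operatorname{res}_s(x). \tag{6}$$

*Proof.* The $K$ differences sum to at most $V(0)$. Hence, for $0\le\tau\le s'$, Lemma 2 gives

$$\|T(\tau)\bar u(t^*)-\bar u(t^*+\tau)\|\le K^{-1/2}\operatorname{res}_s(x).$$

Also,

$$\|\bar u(t^*+\tau)-\bar u(t^*)\|=\frac1s\Big\|\int_{t^*}^{t^*+\tau}\big(u(r+s)-u(r)\big)dr\Big\|\le\frac{s'}s\|u(s)-u(0)\|.$$

Adding the two estimates proves (6). □

**Lemma 4** (see [18, 19]). *Let $B:C\to H$ be continuous and monotone, and let $N_C$ be the normal cone operator. Then $B+N_C$ is maximal monotone. For each initial point in $C$, the inclusion $-\dot x\in B(x)+N_C(x)$ has a unique Lipschitz solution on $[0,\infty)$, and these solutions define a nonexpansive semigroup on $C$.*

The next lemma is a form of the usual hiding argument [15, 16]. Consider semigroups $S_\iota$ on one set $C$, indexed by $\iota=(i_0,\dots,i_{M-1})\in\{1,\dots,d\}^M$, together with Borel sets $Z_{k,i}\subseteq C$. Call $x\in C$ *$m$-blind for $\iota$* if $x\notin Z_{k,i_k}$ for every $k\ge m$.

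**Lemma 5.** *Let $\ell$ be a nondecreasing function from $[0,L]$ to the positive integers, and let $m^*<M$ be an integer. Assume the following.*

(a) *For each $k$, every point belongs to at most $\nu$ of the sets $Z_{k,1},\dots,Z_{k,d}$, and $d\ge2\nu M(N+1)$.*

(b) *If $\sum_{n=1}^Nt_n\le L$, then $\sum_{n=1}^N\ell(t_n)\le m^*$.*

(c) *Suppose that $m+\ell(t)\le m^*$ and that $\iota,\iota'$ agree in their first $m+\ell(t)$ entries. If $x$ is $m$-blind for both, then its orbits under $S_\iota$ and $S_{\iota'}$ agree on $[0,t]$.*

*Then for every $(N,L)$-method there is an index $\iota$ for which the output is $m^*$-blind with probability at least $1/2$.*

*Proof.* Fix the seed and choose $\iota$ uniformly at random. Put $u_{N+1}=\hat x$ and $m_n=\sum_{j\le n}\ell(t_j)$, with $m_0=0$. Call $\iota$ *$n$-good* if $u_j$ is $m_{j-1}$-blind for all $j\le n$. By (c) and induction, two $n$-good indices that agree in their first $m_n(\iota)$ entries produce the same first $n$ observations. They therefore produce the same $u_{n+1}$.

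Fix $n$, $k$, and a prefix $(i_0,\dots,i_{k-1})$. All $n$-good indices with this prefix and with $m_n\le k$ give the same $u_{n+1}$. By (a), the event

$$\{\iota\text{ is }n\text{-good},\ m_n\le k,\ u_{n+1}\in Z_{k,i_k}\}$$

has probability at most $\nu/d$. Summing over $0\le n\le N$ and $0\le k<M$ shows that $\iota$ is $(N+1)$-good with probability at least $1/2$. In that case $\hat x$ is $m^*$-blind, by (b). Averaging over the seed completes the proof. □

**Lemma 6** (see [20, Lemma 2.3]). *Let $\varphi:H\to\mathbb R$ be convex with $1$-Lipschitz gradient, and let $T=P_C(I-\nabla\varphi)$. Then, for $y,z\in C$,*

$$\varphi(Ty)-\varphi(z)\le\tfrac12\big(\|y-z\|^2-\|Ty-z\|^2\big). \tag{7}$$

## 3. The Explicit Restarted Method and Its Optimality

We now specify the parameters in (3), taking $h$ as the unit of time. First suppose that $6\cdot8^{N+2}\le L$. Set

$$\theta=\Big(\frac{6\cdot8^{N+2}}L\Big)^{2^{-N}},\qquad \sigma_n=\frac{L\,\theta^{2^{n-1}}}{6\cdot8^{n+1}},\qquad s_n=\lceil\sigma_n\rceil,\qquad K_n=\Big\lceil\frac{4^ns_n^2}{s_{n+1}^2}\Big\rceil. \tag{8}$$

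At step $n=1,\dots,N$, follow the orbit of $x_n$ for the time $t_n=s_n+K_ns_{n+1}$. Let $t_n^*$ be the first minimizer in Lemma 3 with $(s,s',K)=(s_n,s_{n+1},K_n)$, and define $x_{n+1}$ by (3). Return $\hat x=x_{N+1}$.

If $6\cdot8^{N+2}>L$, replace $N$ by the largest positive integer for which $6\cdot8^{N+2}\le L$. If there is none, return $x_1$. All times used are integers, so the scheme also applies in the discrete case. It does not require knowledge of $R$.

**Theorem 7.** *Let $S$ be a nonexpansive semigroup on $C$, continuous or discrete, with a common fixed point within distance $R$ of $x_1\in C$. Let $N\ge1$ and $L\ge h>0$. The scheme above is a deterministic $(N,L)$-method, and*

$$\operatorname{res}_h(\hat x)\le6300\,R\,(h/L)^{1-2^{-N}}. \tag{9}$$

*Moreover, $\|x_{n+1}-p\|\le\|x_n-p\|$ for every $p\in\operatorname{Fix}(S)$.*

*Proof.* The last assertion holds because $x_{n+1}$ is an average of points on the orbit of $x_n$. For the rest, let $h=1$. In steps (i) and (ii), assume that $6\cdot8^{N+2}\le L$.

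(i) *The total time is at most $L$.* Since $\theta\le1$, the numbers $\sigma_n$ decrease to $\sigma_{N+1}=1$. Thus $\sigma_n\le s_n\le2\sigma_n$. Also, $\sigma_n^2/\sigma_{n+1}=8^{-n}L/6$. Therefore

$$t_n\le(2+4^n)\frac{s_n^2}{s_{n+1}}\le6\cdot4^n\frac{\sigma_n^2}{\sigma_{n+1}}=2^{-n}L.$$

(ii) *The residual estimate.* Lemma 3 and the choice of $K_n$ give

$$\frac{\operatorname{res}_{s_{n+1}}(x_{n+1})}{s_{n+1}}\le(1+2^{-n})\frac{\operatorname{res}_{s_n}(x_n)}{s_n}.$$

We have $\operatorname{res}_{s_1}(x_1)\le2R$ and $\prod_{n\ge1}(1+2^{-n})\le e$. Hence

$$\operatorname{res}_1(\hat x)\le\frac{2eR}{\sigma_1}\le\frac{2100R}{L\theta}. \tag{10}$$

Since $\theta^{-1}\le L^{2^{-N}}$, this proves (9).

(iii) *The remaining cases.* If $N$ was replaced by a smaller positive integer, maximality of that integer gives $\theta^{-1}<\sqrt8<3$. Then (10) is at most $6300R/L$. If no replacement exists, then $L<3072$ and $\operatorname{res}_1(x_1)\le2R\le6300R/L$. □

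**Theorem 8.** *Let $N\ge1$, $L\ge h>0$, and $R>0$. There are a finite-dimensional Hilbert space, a compact convex set $C\ni0$, and a finite family of nonexpansive semigroups on $C$, each having a common fixed point of norm at most $R$, with the following property. For every $(N,L)$-method, there is a member of the family for which*

$$\|T(h)\hat x-\hat x\|\ge2^{-31}R\,(h/L)^{1-2^{-N}} \tag{11}$$

*with probability at least $1/2$. The same holds in the discrete case.*

The construction has $N+1$ blocks, each with an unknown center. A block rotates about its center only when all earlier blocks are near their centers. When they are far away, it rotates about the origin and reveals nothing. The dynamics needs more than time $L$ to bring a block near its center, so each segment uncovers at most one new center.

*Proof.* By scaling, assume that $h=R=1$. The discrete assertion follows from the continuous one by taking $T=T(1)$. Put $q=L^{-2^{-N}}$. The proof has six steps, and in steps (i)–(v) we assume that $q\le2^{-22}$.

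(i) *Construction of a vector field.* For $0\le k\le N$, put

$$\varepsilon=\frac{2^{-28}}{qL},\quad r_k=\tfrac12\,64^kq^{2^k-1},\quad \omega_k=\frac\varepsilon{r_k},\quad \alpha_k=2^{10}16^k\varepsilon r_k,\quad \mu_k=\frac1{r_k^2}\sum_{m=k+1}^N\alpha_m. \tag{12}$$

We have $r_{k+1}/r_k\le64q$, $\alpha_{k+1}/\alpha_k\le1/2$, and $r_k/r_{k-1}^2=2^{13}64^{-k}q$. It follows that

$$\mu_{k-1}\le2^{24}4^{-k}q\varepsilon=\frac{4^{-k-2}}L,\qquad \mu_kr_k\le\frac\varepsilon2,\qquad \omega_k\le\omega_N\le2^{-27},\qquad \sum_kr_k^2\le1. \tag{13}$$

Let $d=2(N+1)^2$, let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$, and fix an orthogonal skew-symmetric $d\times d$ matrix $J$. Write points of $H=(\mathbb R^d)^{N+1}$ as $x=(x^0,\dots,x^N)$, and set

$$C=\{x:\|x^k\|\le3r_k\text{ for all }k\}.$$

For $\iota=(i_0,\dots,i_N)$, define $c^k=r_ke_{i_k}$, $c=(c^0,\dots,c^N)$, and $b^k=\omega_kJc^k+\mu_kc^k$. By (13), $\|b^k\|^2\le5\varepsilon^2/4$, so

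$$|\langle b^k,x^k\rangle|\le4\varepsilon r_k\qquad(x\in C). \tag{14}$$

For $0\le k\le N+1$, let $D_k$ multiply block $j$ by $r_j^{-2}$ if $j<k$ and by zero otherwise. Put

$$\rho_k(x)=\langle D_k(x-c),x-c\rangle,\qquad \tau_k=4^k(4\rho_k-1). \tag{15}$$

Then $\tau_0=-1$ and $\tau_{k+1}\ge4\tau_k$. For $k\ge1$, the inequality $\tau_k\le4$ implies $\rho_k\le1/2$.

Let $g$ equal $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, with $g(1+s)=10s^3-15s^4+6s^5$ for $0\le s\le1$. This function is nondecreasing and $C^2$, with $|g'|\le2$ and $|g''|\le6$. Define

$$\chi_k=1-g(\tau_k-1),\qquad \beta_k=\alpha_kg(\tau_k)-8\cdot4^kg'(\tau_k-1)\langle b^k,x^k\rangle,\qquad \lambda_j=\frac1{r_j^2}\sum_{m=j+1}^N\beta_m.$$

The second term of $\beta_k$ vanishes unless $g(\tau_k)=1$, and by (14) its absolute value is at most $\alpha_k$. Thus, on $C$, we have $0\le\beta_k\le2\alpha_k$ and $0\le\lambda_j\le2\mu_j$. Furthermore,

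$$\tau_k\le1\ \Longrightarrow\ (\chi_k,\beta_k)=(1,0),\qquad \tau_k\ge3\ \Longrightarrow\ (\chi_k,\beta_k)=(0,\alpha_k). \tag{16}$$

Define a $C^1$ vector field $B$ by its blocks:

$$B^j(x)=\omega_jJ(x^j-\chi_jc^j)+\lambda_j(x^j-c^j)+(1-\chi_j)\mu_jc^j. \tag{17}$$

(ii) *The field $B$ is monotone on $C$.* Regard $b^k$ as a vector of $H$ supported in block $k$. Since $\nabla\tau_k=8\cdot4^kD_k(x-c)$, we can rewrite (17) as

$$B(x)=(\omega_jJx^j+\mu_jc^j)_j+\sum_{k=0}^N\Big[\alpha_kg(\tau_k)D_k(x-c)+\langle b^k,x\rangle\nabla\chi_k-\chi_kb^k\Big].$$

Compute $\langle B'(x)v,v\rangle$. The skew-symmetric part contributes nothing. The two terms $\langle b^k,v\rangle\langle\nabla\chi_k,v\rangle$ cancel, and differentiating $g(\tau_k)$ gives a nonnegative term. Hence

$$\langle B'(x)v,v\rangle\ge\sum_{k=1}^N\Big[\alpha_kg(\tau_k)\langle D_kv,v\rangle+\langle b^k,x\rangle\langle\nabla^2\chi_k\,v,v\rangle\Big]. \tag{18}$$

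The Hessian $\nabla^2\chi_k$ vanishes unless $2\le\tau_k\le3$. In that region, $g(\tau_k)=1$ and $\langle D_k(x-c),v\rangle^2\le\frac12\langle D_kv,v\rangle$. Therefore

$$|\langle\nabla^2\chi_k\,v,v\rangle|\le(192\cdot16^k+16\cdot4^k)\langle D_kv,v\rangle\le2^816^k\langle D_kv,v\rangle.$$

By (14) and the definition of $\alpha_k$, every summand in (18) is nonnegative.

Lemma 4 now gives a nonexpansive semigroup $S_\iota$ on $C$. Since $B(c)=0$, the point $c$ is a common fixed point, and $\|c\|\le1$.

(iii) *Orbits cross the layers slowly.* Fix $1\le k\le N$ and consider an orbit at times when $\tau_k\le4$. For $j<k$, we have $\tau_j\le1$, so $\chi_j=1$ and $\beta_j=0$. Also, $\rho_k\le1/2$, so $\|x^j\|<3r_j$. Thus, almost everywhere on this set of times,

$$\dot x^j=-\omega_jJ(x^j-c^j)-\lambda_j(x^j-c^j),\qquad 0\le\lambda_j=r_j^{-2}\sum_{m\ge k}\beta_m\le2\mu_{k-1}.$$

It follows that $-2\mu_{k-1}\le\dot\rho_k\le0$. By (13), every orbit therefore satisfies

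$$-\frac1{2L}\le\frac d{dt}\min\{\tau_k(x(t)),4\}\le0\quad\text{a.e.} \tag{19}$$

(iv) *If $x\in C$ and $\rho_{N+1}(x)\ge1/2$, then $\|T(1)x-x\|\ge\varepsilon/8$.* Let $k\le N$ be the smallest index with $\rho_{k+1}(x)>1/4$. Then $\tau_k(x)\le0$. This inequality persists along the orbit, by (19) if $k\ge1$ and trivially if $k=0$. Hence $\chi_j=1$ along the orbit for all $j\le k$. Writing $z^j=(x^j-c^j)/r_j$, we obtain

$$\dot x^j=-\varepsilon Jz^j-\lambda_jr_jz^j-n^j\qquad(j\le k).$$

Here $n^j$ is a nonnegative multiple of $x^j$ and vanishes unless $\|x^j\|=3r_j$.

At almost every time when $\|x^j\|=3r_j$, we have $\langle\dot x^j,x^j\rangle=0$. Consequently,

$$\|n^j\|\,\|x^j\|=\omega_j\langle Jc^j,x^j\rangle-\lambda_j\langle x^j-c^j,x^j\rangle\le\varepsilon\|x^j\|.$$

At those times $\|z^j\|\ge2$. Thus $\|n^j\|\le\frac\varepsilon2\|z^j\|$ almost everywhere.

Put $y=(x^0,\dots,x^k)$ and $z=(z^0,\dots,z^k)$, and let $J$ act blockwise. Since $\lambda_jr_j\le\varepsilon$, we have

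$$\langle\dot y,-Jz\rangle\ge\tfrac\varepsilon2\|z\|^2,\qquad \|\dot y\|\le3\varepsilon\|z\|,\qquad \|\dot z\|\le3\omega_N\|z\|.$$

Gronwall's inequality and (13) give $\|z(t)-z(0)\|\le\|z(0)\|/32$ on $[0,1]$. On this interval,

$$\langle\dot y,-Jz(0)\rangle\ge\varepsilon\|z\|\Big(\tfrac12\|z\|-\tfrac3{32}\|z(0)\|\Big)\ge\tfrac\varepsilon4\|z(0)\|^2.$$

Integrating and using $\|z(0)\|>1/2$, we get $\|y(1)-y(0)\|\ge\varepsilon/8$.

(v) *Each segment reveals at most one center.* Apply Lemma 5 with $M=N+1$, $m^*=N$, $\ell\equiv1$, and

$$Z_{k,i}=\{x\in C:\|x^k-r_ke_i\|^2<r_k^2/2\}.$$

For fixed $k$ these sets are disjoint, so (a) holds with $\nu=1$. Condition (b) is immediate.

To verify (c), let $x$ be $m$-blind with $m<N$. Then $\rho_{m+1}(x)\ge1/2$, so $\tau_{m+1}(x)\ge4$. By (19), its orbit stays in $\{\tau_{m+1}\ge3\}$ up to time $L$. On this set, (16) gives $\chi_j=0$ and $\beta_j=\alpha_j$ for all $j>m$. Thus

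$$B^j(x)=\omega_jJx^j+\mu_jx^j\qquad(j>m),$$

while the remaining blocks involve only $i_0,\dots,i_m$. The set itself also depends only on these entries. Uniqueness in Lemma 4 proves (c).

Hence, for some $\iota$, the output is $N$-blind with probability at least $1/2$. It then satisfies $\rho_{N+1}(\hat x)\ge1/2$. Step (iv) gives the lower bound $\varepsilon/8=2^{-31}/(qL)$, which is (11).

(vi) *The case $q>2^{-22}$.* It suffices to prove the lower bound $2^{-9}/L$. For this we use a chain with a finite speed of propagation. Choose an even $M$ with $N\log_2(8M)\le M/4$, and put

$$a=M^{-1/2},\qquad \kappa=\frac a{2M},\qquad \gamma=\frac M{8L},\qquad f(s)=\min\{a,(s-\kappa)_+\}.$$

Let $C$ be the closed unit ball of $(\mathbb R^d)^M$, and set

$$Z_{k,i}=\{x\in C:|\langle x^k,e_i\rangle|>\kappa/2\},\qquad \xi_k=\langle x^k,e_{i_k}\rangle. \tag{20}$$

Condition (a) of Lemma 5 holds with $\nu=4/\kappa^2$ once $d$ is large enough. The mapping

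$$Wx=\big(ae_{i_0},\,f(\xi_0)e_{i_1},\dots,f(\xi_{M-2})e_{i_{M-1}}\big)$$

is nonexpansive and takes values in $C$. Therefore $\dot x=\gamma(Wx-x)$ defines a nonexpansive semigroup on $C$. It fixes the point $p$ with blocks $p^k=(a-k\kappa)e_{i_k}$.

Let $\Pi_t$ be a Poisson variable with mean $\gamma t$. If $x(0)$ is $m$-blind, variation of constants and induction on $j$ give

$$\xi_{m+j}(t)\le\frac\kappa2+a\,\mathbb P(\Pi_t\ge j+1)\le\frac\kappa2+a\,2^{-j-1}e^{\gamma t}.$$

Put $\ell(t)=\lceil2\gamma t+\log_2(4M)\rceil$. Then $f(\xi_k)=0$ on $[0,t]$ for $k\ge m+\ell(t)-1$. So the orbit also solves the equation in which only the first $m+\ell(t)$ blocks of $W$ are retained. This proves (c). Condition (b) holds with $m^*=M/2$, because $2\gamma L+N\log_2(8M)\le M/2$.

Thus, for some $\iota$, with probability at least $1/2$, the output has $|\xi_k|\le\kappa/2\le a/4$ for all $k\ge M/2$. Since $a-k\kappa\ge a/2$, this gives $\|\hat x-p\|\ge1/(4\sqrt2)$.

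For any orbit, variation of constants and induction on $k$ also give

$$\|x^k(t)-p^k\|\le\sum_{j=0}^k\mathbb P(\Pi_t=j)\,\|x^{k-j}(0)-p^{k-j}\|.$$

Take $t=\lceil32L\rceil\le33L$, so that $\gamma t\ge4M$. By Minkowski's inequality,

$$\|T(t)\hat x-p\|\le\mathbb P(\Pi_t<M)\|\hat x-p\|\le2^Me^{-\gamma t/2}\|\hat x-p\|\le\tfrac12\|\hat x-p\|.$$

Since $t$ is an integer, we conclude that

$$\|T(1)\hat x-\hat x\|\ge\frac{\|T(t)\hat x-\hat x\|}t\ge\frac1{264\sqrt2\,L}\ge\frac{2^{-9}}L.\qquad □$$

**Corollary 9.** *Let $L\ge4h$. Consider all nonexpansive semigroups on closed convex subsets of Hilbert spaces that have a common fixed point within distance $R$ of the initial point.*

(a) *With $N=\lceil\log_2\log_2(L/h)\rceil$, scheme (3) gives $\operatorname{res}_h(\hat x)\le12600Rh/L$.*

(b) *Let $K\ge1$. If an $(N,L)$-method gives $\|T(h)\hat x-\hat x\|\le KRh/L$ with probability greater than $1/2$ for every such semigroup, then*

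$$N\ge\log_2\log_2(L/h)-\log_2(31+\log_2K).$$

*Both assertions also hold in the discrete case.*

*Proof.* In (a), we have $(L/h)^{2^{-N}}\le2$, so Theorem 7 applies. In (b), Theorem 8 forces $(L/h)^{2^{-N}}\le2^{31}K$. □

## 4. Application

We first apply Corollary 9 to the problem considered in [5]. We then examine the corresponding question for convex minimization.

**Example 10.** Let $Q$ be a nonempty closed convex subset of a Hilbert space $H_2$, and let $A:H\to H_2$ be bounded and linear. Let $F_1$ and $F_2$ be monotone bifunctions on $C$ and $Q$. Assume that they vanish on the diagonal, are upper hemicontinuous in the first variable, and are convex and lower semicontinuous in the second. For $r>0$, their resolvents $T_r^{F_i}$ are firmly nonexpansive, and their fixed point sets are the equilibrium sets $EP(F_i)$ [21]. Let $S$ be a nonexpansive semigroup on $C$ and suppose that

$$\Gamma=\{p\in\operatorname{Fix}(S)\cap EP(F_1):Ap\in EP(F_2)\}\ne\emptyset.$$

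For $\delta>0$ with $\delta\|A\|^2<1$, put

$$E=(I-T_r^{F_2})A,\qquad U=T_r^{F_1}(I-\delta A^*E),\qquad Gx=\int_0^1T(s)Ux\,ds.$$

Firm nonexpansiveness gives

$$\|Ux-Uy\|^2\le\|x-y\|^2-\delta(2-\delta\|A\|^2)\|Ex-Ey\|^2. \tag{21}$$

Thus $G$ is nonexpansive on $C$, and clearly $\Gamma\subseteq\operatorname{Fix}(G)$.

Conversely, let $Gx=x$ and $p\in\Gamma$. Then equality holds throughout

$$\|x-p\|\le\int_0^1\|T(s)Ux-p\|\,ds\le\|Ux-p\|\le\|x-p\|.$$

By (21), $Ex=0$. Firm nonexpansiveness then gives $Ux=T_r^{F_1}x=x$, and strict convexity gives $T(s)x=x$ for $0\le s\le1$. Hence $\operatorname{Fix}(G)=\Gamma$.

Choose $z_1\in C$. For $j\ge2$, obtain $z_j$ from $z_{j-1}$ by the discrete scheme for $G$ with $L=2^j$ and $N=\lceil\log_2j\rceil$. The distances $\|z_j-p\|$ are nonincreasing for every $p\in\Gamma$. After at most $2^{j+1}$ evaluations of $G$, we have

$$\|Gz_j-z_j\|\le12600\cdot2^{-j}\operatorname{dist}(z_1,\Gamma). \tag{22}$$

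By the demiclosedness principle and Opial's lemma [22], $z_j$ converges weakly to a point of $\Gamma$.

For the bifunction $F(x,y)=\varphi(y)-\varphi(x)$, the natural error is $\varphi(x)-\min_C\varphi$. The next theorem shows that few restarts cannot give the optimal rate for this error.

**Theorem 11.** *Let $1\le N\le L$ be integers and $R>0$. Consider the mappings $T=P_C(I-\nabla\varphi)$, where $\varphi:H\to\mathbb R$ is convex, has a $1$-Lipschitz gradient, and has a minimizer over $C$ within distance $R$ of the initial point. There is a deterministic discrete $(N,L)$-method with*

$$\varphi(\hat x)-\min_C\varphi\le\frac{4R^2}{NL}. \tag{23}$$

*Conversely, let $C$ be the closed ball of radius $R$ about the initial point in a suitable finite-dimensional space. For every discrete $(N,L)$-method, some such $\varphi$ gives*

$$\varphi(\hat x)-\min_C\varphi\ge\frac{R^2}{3500NL} \tag{24}$$

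*with probability at least $1/2$.*

*Proof.* (i) *The upper bound.* We apply the acceleration of [13, 20] to runs of length $s=\lfloor L/N\rfloor$. By Lemma 6, the values of $\varphi$ are nonincreasing along a run. Summing (7) therefore gives

$$\varphi(T^sP_Cy)-\varphi(z)\le\frac{\|y-z\|^2-\|T^sP_Cy-z\|^2}{2s}\qquad(y\in H,\ z\in C). \tag{25}$$

Let $x_0=v_0$ be the initial point. With $\theta_n=2/(n+1)$, define

$$x_n=T^sP_C\big((1-\theta_n)x_{n-1}+\theta_nv_{n-1}\big),\qquad v_n=x_{n-1}+\frac{x_n-x_{n-1}}{\theta_n}.$$

Let $p$ be a minimizer with $\|x_0-p\|\le R$, and put $\Delta_n=\varphi(x_n)-\varphi(p)$. Taking $z=(1-\theta_n)x_{n-1}+\theta_np$ in (25), we get

$$\frac{\Delta_n-(1-\theta_n)\Delta_{n-1}}{\theta_n^2}\le\frac{\|v_{n-1}-p\|^2-\|v_n-p\|^2}{2s}.$$

Now $\theta_1=1$ and $(1-\theta_n)\theta_n^{-2}\le\theta_{n-1}^{-2}$ for $n\ge2$. Summation gives $\Delta_N\le2R^2/(s(N+1)^2)$. Since $s\ge L/(2N)$, this proves (23).

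(ii) *The hard functions.* By scaling, let $R=1$ and let the initial point be $0$. Put

$$m^*=\lfloor3\sqrt{NL}\rfloor,\qquad M=3(m^*+1)\le12\sqrt{NL},\qquad \kappa=M^{-3/2}.$$

Use the unit ball of $(\mathbb R^d)^M$ and the notation (20), with $d$ large enough for Lemma 5(a). Set $\xi_{-1}=M\kappa$ and

$$\psi(s)=\min\{\kappa,(s-\kappa)_+\},\qquad \Psi(s)=\int_0^s\psi(r)\,dr,\qquad \varphi(x)=\frac14\sum_{k=0}^{M-1}\Psi(\xi_{k-1}-\xi_k), \tag{26}$$

where the integral is the ordinary one. The function $\varphi$ is convex and nonnegative, and its gradient is $1$-Lipschitz. It vanishes at the point of $C$ with blocks $(M-k-1)\kappa e_{i_k}$.

A gradient step replaces $\xi_k$ by

$$\xi_k+\tfrac14\psi(\xi_{k-1}-\xi_k)-\tfrac14\psi(\xi_k-\xi_{k+1}), \tag{27}$$

with the last term omitted for $k=M-1$. This expression is nondecreasing in each coordinate. The projection then multiplies all coordinates by a number in $(0,1]$.

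(iii) *A comparison system advances by at most $\sqrt n$ coordinates in $n$ steps.* For $j\ge0$, define

$$w_j(0)=0,\qquad w_j(n+1)=w_j(n)+\tfrac14\big(f_j(n)-f_{j+1}(n)\big),$$

where $f_0=\kappa$ and $f_j=\psi(w_{j-1}-w_j)$ for $j\ge1$. By monotonicity, $w_j\ge0$. By summation, $\sum_jw_j(n)=\kappa n/4$.

For $j\ge1$, the difference $\delta_j=w_{j-1}-w_j$ satisfies

$$\delta_j(n+1)\ge\delta_j(n)-\tfrac12(\delta_j(n)-\kappa)_+.$$

So once $\delta_j\ge\kappa$, this remains true. Moreover, $w_j$ can become positive only after $\delta_j>\kappa$. Consequently, $w_j(n)>0$ implies $w_{j-i}(n)>i\kappa$ for $0\le i\le j$, and hence $j(j+1)/2<n/4$. In particular,

$$w_j(n)=0\qquad\text{for }j\ge\sqrt n. \tag{28}$$

(iv) *The lower bound.* Put $\ell(t)=\lceil\sqrt t\rceil+1$. Then $\sum\ell(t_n)\le\sqrt{NL}+2N\le3\sqrt{NL}$, which gives Lemma 5(b).

Start a run at an $m$-blind point, and suppose that $m+\ell(t)\le m^*$. Induction using (27) gives

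$$-\kappa/2\le\xi_{m+j}(n)\le\kappa/2+w_j(n)\qquad(0\le n\le t,\ 0\le j<M-m).$$

Indeed, the incoming term at coordinate $m$ lies in $[0,\kappa/4]$, the comparison system has no outgoing term at the last coordinate by (28), and the projection preserves both bounds.

By (28), all terms of (26) with $k\ge m+\ell(t)$ have zero gradient throughout the run. The run thus coincides with that of the truncated sum, which involves only the first $m+\ell(t)$ entries of $\iota$. This proves Lemma 5(c).

For some $\iota$, the output therefore has $\xi_{m^*}\le\kappa/2$ with probability at least $1/2$. In that event, the first $m^*+1$ differences $\xi_{k-1}-\xi_k$ have mean at least $2\kappa$. Jensen's inequality gives

$$\varphi(\hat x)\ge\frac{m^*+1}4\Psi(2\kappa)=\frac1{24M^2}\ge\frac1{3456NL}.$$

This proves (24). □
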